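# How much likelihood does coherence guarantee? Sharp spectral bounds for direct low rank estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent sets of a stochastic matrix can be sought through a truncated singular value decomposition, or through a maximum likelihood fit with $r$ latent states, known as Direct Bayesian Model Reduction (DBMR). Polzin, Klebanov, Nüsken and Koltai compared the two loss functions at a given reduced model. We compare the optimal values of the two problems. Suppose that the $r-1$ leading nontrivial singular values have mean square $\theta$, and that their leverage scores have balancedness $\mathfrak B\in(0,1]$. Then DBMR gains at least $c_r\mathfrak B\theta$ nats per sample over the rank one model, for any number of states, and the best constant is
$$c_r=\log r-\tfrac12\log(4\pi\log r)+\gamma_{\mathrm E}+o(1),$$
where $\gamma_{\mathrm E}$ is Euler's constant. A Gaussian initialization of DBMR achieves this constant in expectation, up to $o(1)$. For $\mathfrak B=1$, it follows that the normalized maximum likelihood model has squared Frobenius norm at least $r^{\theta-o(1)}$. This exponent is optimal, even for systems in which another partition retains all of the coherence.

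**MSC classification:** 65F55, 62M05, 94A17, 60G15, 37M10.

## 1 Introduction

### 1.1 Motivation and contributions

A random transition on a large state space is often summarized by grouping the states into a few classes that move together. Such classes are called *coherent sets* [FSM10]. The classical way to detect them is to inspect the leading singular values of the normalized transition matrix. An alternative is DBMR [GH17], which selects the partition into $r$ classes under which the observed transitions are most likely.

Polzin, Klebanov, Nüsken and Koltai [PKNK23] connected the two approaches. They showed that the DBMR model is a projection of the full model, so its singular values cannot be larger. They also bounded its Frobenius error by its Kullback–Leibler error. That bound is useful when the reduced model fits the whole transition matrix well, which a coherent system need not allow. It leaves open a natural question:

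> If the classical approach reports coherence, how much likelihood must DBMR find, and how coherent must the most likely model be?

Let $I_r$ be the optimal gain in log-likelihood per sample over the rank one model. Let $\theta_r$ be the mean square of the singular values $\sigma_2,\dots,\sigma_r$. Some further information is needed, because coherent sets of negligible mass contribute to $\theta_r$ but not to $I_r$. It is enough to know the balancedness $\mathfrak B_r$ of the leverage scores, in the sense of [PKNK23]. Our contributions are as follows.

1. We prove that $I_r\ge c_r\mathfrak B_r\theta_r$ and determine the best constant $c_r$ up to an additive $o(1)$ (Theorems 4 and 5). For fixed $\theta,b\in(0,1)$, the infimum of $I_r$ over systems with $\theta_r\ge\theta$ and $\mathfrak B_r\ge b$ is
$$b\theta\big(\log r-\tfrac12\log\log r\big)+O(1).$$
The lower bounds hold in expectation for a single, suitably initialized run of DBMR.

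2. We deduce lower bounds on the coherence of the maximum likelihood model that do not depend on the number of states (Corollary 8). Proposition 12 shows that the exponent in the Frobenius bound cannot be improved. In that example, the unique most likely partition is independent of all leading singular vectors.

Sections 2 and 3 fix the notation and recall the two problems. Section 4 introduces the initialization, and section 5 contains the main results. Section 6 gives the examples that prove optimality, and section 7 concludes. Two auxiliary results are proved in the appendices.

### 1.2 Related Work

**Coherent sets and likelihood.** The closest result is the lower bound on the degree of coherence in [PKNK23, section 6]. It subtracts a multiple of the full Kullback–Leibler error from the squared Frobenius norm of the full model. In its a priori form, the multiple is at least twice the number of output states. Even in its a posteriori form, the bound is negative for five of the six experiments tabulated there. Our bounds involve only the leading singular values and vectors.

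**Information bottleneck and quantization.** DBMR is the hard clustering version of the information bottleneck [TPB99, DMK03]. The bottleneck curve has slope at least $\sigma_2^2$ at the origin [AGKN13]. For Gaussian pairs it is determined by the canonical correlations [CGTW05], and [PT17] studies Gaussian lower bounds for other pairs. These results concern stochastic encoders under a rate constraint. For deterministic encoders with $r$ values, [BNOP18] bounds the retained information in terms of the total information and the size of the target alphabet. Upper bounds under cardinality or rank constraints appear in [DBOS26, Lav26]. We know of no earlier lower bound of order $\theta_r\log r$ for general systems.

**Higher-order Cheeger inequalities.** If a sufficiently large constant multiple of $r$ eigenvalues lie within $\delta$ of one, then there are $r$ disjoint sets with escape probability $O(\sqrt{\delta\log r})$ [LOT11, LRTV11]. These results need no balancedness assumption, but they become void once $\delta\log r$ is large. Theorem 4(a) is informative for every $\theta_r>0$. For small $\delta\log r$, flat leverage scores and sufficiently many leading singular values, Theorem 4(b) bounds a conditional entropy by $O(\sqrt{\delta\log r})$. Deriving such a bound from escape probabilities by Fano's inequality would lose a factor of at least $\log r$.

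**Gaussian methods.** Our initialization is the rounding scheme of Frieze and Jerrum [FJ97]. Hermite expansions are a standard tool for its analysis, and centroids of Gaussian partitions govern the related kernel clustering problem [KN09]. We apply these ideas to an objective that is not quadratic. The upper bounds use a theorem of Borell [Bor85], which was connected to mutual information in [KOW15]. They also use a one-sided Gaussian correlation inequality, close to those of [SW99, NT25, Mul26].

## 2 Notation

We write $[r]=\{1,\dots,r\}$, $x_+=\max(x,0)$ and $D_p=\operatorname{diag}(p)$. Logarithms are natural, and $\mathrm{D_{KL}}$ is the Kullback–Leibler divergence. Asymptotic notation refers to $r\to\infty$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. The standard Gaussian measure on $\mathbb R^d$ is $\mathcal N_d$. For $h\in L^2(\mathcal N_d)$, let $h_l$ be its Hermite component of degree $l$, and let $h_{\ge2}=h-h_0-h_1$. If $V,W\sim\mathcal N_d$ are jointly Gaussian with cross-covariance $c\,\mathrm{Id}$, then Mehler's formula states that
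$$\mathbb E[h(V)f(W)]=\sum_{l\ge0}c^l\langle h_l,f_l\rangle. \tag{1}$$
We also use Prékopa's theorem that marginals of log-concave functions are log-concave [Pré73].

Let $N_*$ be the maximum of $r$ independent standard normal variables, and let $M=M_r=\mathbb EN_*$. Then $M^2\le2\log r$. The Gumbel limit theorem and convergence of moments [LLR83, Pic68] give
$$\tfrac12M^2=\log r-\tfrac12\log(4\pi\log r)+\gamma_{\mathrm E}+o(1),\qquad \operatorname{Var}N_*=o(1). \tag{2}$$

## 3 Coherent sets and likelihood-based estimation

### 3.1 Problem setup

A *system* is a pair of random variables $X\in[n]$ and $Y\in[m]$ with strictly positive distributions $p$ and $q$. Its transition matrix is $P_{ij}=\mathbb P[Y=i\mid X=j]$. As in [PKNK23], these quantities are identified with their empirical estimates. Throughout, $2\le r\le s\le\min(m,n)$.

### 3.2 Classical approach to coherent sets

The matrix $\widetilde P=D_q^{-1/2}PD_p^{1/2}$ has singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. Multiplying its right singular vectors by $D_p^{-1/2}$ gives functions $e_1\equiv1,e_2,\dots$ on $[n]$. They are orthonormal in $L^2(p)$ and satisfy
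$$\mathbb E\big[\mathbb E[e_k(X)\mid Y]^2\big]=\sigma_k^2. \tag{3}$$
If singular values are repeated, any such choice may be used. The *degree of coherence* is $\mathcal C_r(P)=\sum_{k\le r}\sigma_k$.

> **Problem 1 (Relaxed coherence).** Minimize $\|\widetilde P-\widetilde P_{\rm red}\|_F$ over matrices $\widetilde P_{\rm red}$ of rank at most $r$.

**Definition 1 (Mean coherence and balancedness).** We set
$$\theta_s=\frac1{s-1}\sum_{k=2}^s\sigma_k^2,\qquad w_s(j)=\frac1{s-1}\sum_{k=2}^se_k(j)^2,\qquad \mathfrak B_s=\frac1{\max_jw_s(j)}.$$

The solution of Problem 1 has $\|\widetilde P_{\rm red}\|_F^2=1+(r-1)\theta_r$. The numbers $p_jw_s(j)$ are the normalized leverage scores and sum to one. In the terminology of [PKNK23], $\mathfrak B_s\in(0,1]$ is their $p$-balancedness.

### 3.3 Direct Bayesian model reduction

An assignment $\gamma:[n]\to[r]$ defines sets $E_k=\gamma^{-1}(k)$ and an affiliation matrix $\Gamma_{kj}=\delta_{k\gamma(j)}$. It also defines a latent variable $Z=\gamma(X)$, whose distribution we denote by $(\pi_k)$. Call $k$ *active* if $\pi_k>0$.

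The log-likelihood per sample of the model $\Lambda=\lambda\Gamma$ is $\sum_{i,j}P_{ij}p_j\log\Lambda_{ij}$. For fixed $\Gamma$, it is maximized by $\lambda_{ik}=\mathbb P[Y=i\mid Z=k]$. We always make this choice, with $\lambda_{\bullet k}=q$ for inactive $k$. The gain over the rank one model is then a mutual information:
$$I(\Gamma):=\sum_{i,j}P_{ij}p_j\log\frac{\Lambda_{ij}}{q_i}=I(Z;Y).$$

> **Problem 2 (DBMR).** Find $I_r:=\max_\Gamma I(\Gamma)$ over affiliation matrices $\Gamma\in\{0,1\}^{r\times n}$.

The DBMR iteration alternately optimizes $\lambda$ and $\Gamma$, so it never decreases $I(\Gamma)$. The output sets $F_k\subseteq[m]$ are obtained by assigning each $i$ to an active $k$ that maximizes $\lambda_{ik}$. For $\widetilde\Lambda=D_q^{-1/2}\Lambda D_p^{1/2}$, it is shown in [PKNK23, section 5] that
$$\sigma_k(\widetilde\Lambda)\le\sigma_k\qquad\text{for all }k. \tag{4}$$

## 4 A Gaussian initialization for DBMR

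**Definition 2 (Feature map).** A *feature map with variance bound $v$* is a map $\xi:[n]\to\mathbb R^d$ such that
$$\|\xi(j)\|\le1\ \text{ for all }j,\qquad \mathbb E\,\xi(X)=0,\qquad \mathbb E\langle\xi(X),u\rangle^2\le v\ \text{ for all unit vectors }u.$$
Its *score* is $\Theta(\xi)=\mathbb E\,\|\mathbb E[\xi(X)\mid Y]\|^2$.

By (3) and orthonormality, the spectral features
$$\xi=\sqrt{\frac{\mathfrak B_s}{s-1}}\,(e_2,\dots,e_s) \tag{5}$$
form a feature map with $v=1/(s-1)$ and $\Theta(\xi)=\mathfrak B_s\theta_s$.

> **Algorithm 1 (DBMR with Gaussian initialization).**
> 1. Given a feature map $\xi$, form the unit vectors $\hat\xi(j)=\big(\xi(j),\sqrt{1-\|\xi(j)\|^2}\big)\in\mathbb R^{d+1}$.
> 2. Draw independent vectors $g_1,\dots,g_r\sim\mathcal N_{d+1}$.
> 3. Set $\gamma(j)=\arg\max_k\langle g_k,\hat\xi(j)\rangle$, which is almost surely unique.
> 4. Perform any number of DBMR iterations, starting from $\gamma$, and return $\Gamma$.

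Since step 4 cannot decrease the likelihood, it suffices to analyze the assignment from step 3. Its gain is
$$I(Z;Y)=\sum_iq_iD_i,\qquad D_i:=\mathrm{D_{KL}}\big(\mathrm{Law}(Z\mid Y=i)\,\big\|\,\mathrm{Law}(Z)\big).$$
We write $\mathbb E_g$ for the expectation over $g_1,\dots,g_r$.

Fix an output state $i$, and write $\mathbb E[\xi(X)\mid Y=i]=\eta_iu_i$ with $\eta_i\in[0,1]$ and $\|u_i\|=1$. Put $c(j)=\langle\xi(j),u_i\rangle\in[-1,1]$. Then
$$\mathbb E[c(X)\mid Y=i]=\eta_i,\qquad \mathbb E\,c(X)=0,\qquad \mathbb E\,c(X)^2\le v. \tag{6}$$
Moreover, $\sum_iq_i\eta_i^2=\Theta(\xi)$.

Let $\chi$ be the indicator of $\{x\in\mathbb R^r:x_1=\max_kx_k\}$. For jointly Gaussian $V,W\sim\mathcal N_r$ with cross-covariance $c\,\mathrm{Id}$, define
$$\Psi_h(c)=r\,\mathbb E[h(V)\chi(W)].$$
Exchangeability and $\mathbb E[V\mid W]=cW$ give
$$\Psi_1(c)=1,\qquad \Psi_{x_1}(c)=cM,\qquad \Psi_{\max_kx_k}(c)=M. \tag{7}$$

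**Lemma 3.** Let $h:\mathbb R^r\to(0,\infty)$ satisfy $h,\log h\in L^2(\mathcal N_r)$. Then
$$\mathbb E_gD_i\ \ge\ \mathbb E\big[\Psi_{\log h}(c(X))\mid Y=i\big]-\log\Big(\int h\,d\mathcal N_r+v\sqrt r\,\|h_{\ge2}\|\Big).$$

*Proof.* Let $V_k=\langle g_k,(u_i,0)\rangle$. Let $H_k$ be the value of $h$ at the vector obtained from $V$ by exchanging coordinates $1$ and $k$. For fixed $g$, the Gibbs variational inequality gives
$$D_i\ge\mathbb E[\log H_Z\mid Y=i]-\log\mathbb E[H_Z].$$
For fixed $j$, the vector $W=(\langle g_k,\hat\xi(j)\rangle)_k$ has cross-covariance $c(j)\,\mathrm{Id}$ with $V$. By exchangeability,
$$\mathbb E_gH_{\gamma(j)}=\Psi_h(c(j)),\qquad \mathbb E_g\log H_{\gamma(j)}=\Psi_{\log h}(c(j)).$$
Jensen's inequality therefore yields
$$\mathbb E_gD_i\ge\mathbb E\big[\Psi_{\log h}(c(X))\mid Y=i\big]-\log\mathbb E\,\Psi_h(c(X)).$$
By (1),
$$\mathbb E\,\Psi_h(c(X))=r\sum_{l\ge0}\mathbb E[c(X)^l]\,\langle h_l,\chi_l\rangle.$$
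The term $l=0$ equals $\int h\,d\mathcal N_r$, and the term $l=1$ vanishes by (6). For $l\ge2$ we have $|\mathbb E\,c(X)^l|\le v$. Since $\|\chi\|=r^{-1/2}$, Cauchy–Schwarz bounds the remaining sum by $v\sqrt r\,\|h_{\ge2}\|$. ∎

## 5 Relations between the optimal values

### 5.1 From coherence to likelihood

**Theorem 4.** There is an absolute constant $C$ such that the following holds with
$$K_r:=\max\big\{\tfrac17M^2,\ \tfrac12M^2-C(\log r)^{-1/6}\big\}.$$
Let $\Gamma$ be the output of Algorithm 1 for a feature map $\xi$ with variance bound $v$.

(a) If $v\le1/(r-1)$, then $\mathbb E_gI(\Gamma)\ge K_r\Theta(\xi)$.

(b) With $a=M^2(1-\Theta(\xi))$, we have $\mathbb E_gI(\Gamma)\ge\log r-\log(1+rv)-a-2\sqrt a$.

In particular, every system satisfies
$$I_r\ge K_r\mathfrak B_s\theta_s\qquad\text{and}\qquad I_r\ge\log r-\Delta, \tag{8}$$
where, with $\delta=1-\mathfrak B_s\theta_s$,
$$\Delta:=\log\Big(1+\frac r{s-1}\Big)+2\delta\log r+\sqrt{8\delta\log r}.$$

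*Proof.* We fix $i$, write $\eta=\eta_i$, and apply Lemma 3 to three test functions. For (a), it suffices to show that $\mathbb E_gD_i\ge K_r\eta^2$.

*Step 1: an exponential test function.* Let $h(x)=e^{\alpha x_1-\alpha^2/2}$. Then $\int h\,d\mathcal N_r=1$ and
$$\|h_{\ge2}\|^2=e^{\alpha^2}-1-\alpha^2\le\tfrac12\alpha^4e^{\alpha^2}.$$
By (6) and (7),
$$\mathbb E_gD_i\ge\alpha\eta M-\frac{\alpha^2}2-\frac{\sqrt r}{\sqrt2\,(r-1)}\,\alpha^2e^{\alpha^2/2}. \tag{9}$$
Take $\alpha=\eta M/3$, so that $e^{\alpha^2/2}\le r^{1/9}$. As $r^{11/18}/(r-1)$ is decreasing for $r\ge2$,
$$\mathbb E_gD_i\ge\Big(\frac13-\frac1{18}-\frac{2^{1/9}}9\Big)\eta^2M^2\ge\frac17\eta^2M^2.$$
This proves the first bound in $K_r$. For the second we may assume that $r$ is large, by increasing $C$.

If $\eta\le\frac12$, take $\alpha=\eta M$ in (9). Then $e^{\alpha^2/2}\le r^{1/4}$, and hence
$$\mathbb E_gD_i\ge\eta^2\big(\tfrac12M^2-O(r^{-1/4}\log r)\big).$$

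*Step 2: a truncated exponential.* Let $\eta>\frac12$ and $\alpha=\eta M$. Define $t>0$ by $e^{t^2/2}=r(\log r)^{-1/3}$, and put
$$h(x)=\exp\big(\alpha\min(x_1,t)-\alpha^2/2\big).$$
Then $\int h\,d\mathcal N_r\le1$ and $\|h\|^2\le\sup h\le e^{t^2/2}$. Thus
$$v\sqrt r\,\|h_{\ge2}\|\le2(\log r)^{-1/6}.$$
Next, $\log h=\alpha x_1-\alpha^2/2-\alpha(x_1-t)_+$ and $\int(y-t)_+\varphi(y)\,dy\le\varphi(t)/t^2$. Therefore
$$\Psi_{\log h}(c)\ge\alpha cM-\frac{\alpha^2}2-\frac{Mr\varphi(t)}{t^2}.$$
The last fraction is $O((\log r)^{-1/6})$. Lemma 3 gives
$$\mathbb E_gD_i\ge\tfrac12\eta^2M^2-O\big((\log r)^{-1/6}\big).$$
Since $\eta^2>\frac14$, this completes the proof of (a).

*Step 3: the gap to the maximum.* Let $\beta>M$ and $h(x)=\exp(-\beta(\max_kx_k-x_1))$. By (7), $\Psi_{\log h}(c)=-\beta M(1-c)$.

To bound the integral of $h$, consider
$$\psi(u)=r\int\varphi(y-u)\Phi(y)^{r-1}\,dy.$$
For $u\ge0$, this equals $r\,\mathcal N_r(\max_kx_k-x_1\le u)$. By Prékopa's theorem, $\psi$ is log-concave. Since $\psi(0)=1$ and $\psi'(0)=M$, it follows that $\psi(u)\le e^{Mu}$. Hence
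$$r\int h\,d\mathcal N_r=\int_0^\infty\beta e^{-\beta u}\psi(u)\,du\le\frac\beta{\beta-M}=:B.$$
As $h\le1$, we also have $\|h\|^2\le B/r$. The argument of the logarithm in Lemma 3 is thus at most
$$\frac Br+v\sqrt B\le\frac Br(1+rv).$$
Averaging over $i$ and using $\sum_iq_i\eta_i\ge\Theta(\xi)$, we obtain
$$\mathbb E_gI(\Gamma)\ge\log r-\log(1+rv)-\log B-\beta M(1-\Theta(\xi)).$$
For $\beta=M(1+1/z)$ with $z>0$, the last two losses sum to
$$\log(1+z)+a+a/z\le z+a+a/z.$$
Choose $z=\sqrt a$, or let $z\to0$ if $a=0$. This proves (b).

Finally, (8) follows by using the features (5) and $M^2\le2\log r$. ∎

The next result shows that part (a) is sharp.

**Theorem 5 (Optimality).**

(a) Let $c_r$ be the largest constant such that $I_r\ge c_r\mathfrak B_r\theta_r$ for all systems. Then
$$c_r=\log r-\tfrac12\log(4\pi\log r)+\gamma_{\mathrm E}+o(1).$$

(b) For fixed $\theta,b\in(0,1)$,
$$\inf\{I_r:\ \theta_r\ge\theta,\ \mathfrak B_r\ge b\}=b\theta\big(\log r-\tfrac12\log\log r\big)+O(1).$$

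*Proof.* The lower bounds follow from (8) and (2). The upper bounds are proved in Examples 10 and 11. ∎

**Remark 6.**

(a) Balancedness cannot be omitted. If $P=\mathrm{Id}_r$ and $p$ approaches a point mass, then $\theta_r=1$ while $I_r\to0$.

(b) Large leverage scores do little harm if their total excess is small. For every $\tau\ge1$,
$$I_r\ge K_r\left(\frac{\theta_s-\mathbb E(w_s(X)-\tau)_+}{\tau}-\frac3{\sqrt{s-1}}\right).$$
To see this, put $v=1/(s-1)$, $\xi_0=\sqrt v\,(e_2,\dots,e_s)$ and $\xi_1=\xi_0/\max(\sqrt\tau,\|\xi_0\|)$. Then
$$\mathbb E\|\xi_1\|^2=\frac{1-\mathbb E(w_s-\tau)_+}{\tau}.$$
Since $\xi_1$ is a $\tau^{-1/2}$-Lipschitz function of $\xi_0$, its mean conditional variance given $Y$ is at most $(1-\theta_s)/\tau$. Subtracting gives
$$\mathbb E\|\mathbb E[\xi_1\mid Y]\|^2\ge\frac{\theta_s-\mathbb E(w_s-\tau)_+}{\tau}.$$
Also $\mathbb E\langle\xi_1,u\rangle^2\le v$ for unit $u$, so $\|\mathbb E\xi_1\|^2\le v$. Hence $(\xi_1-\mathbb E\xi_1)/(1+\sqrt v)$ is a feature map with variance bound $v$. Centering and rescaling lower the score by at most $v+2\sqrt v\le3\sqrt v$, and Theorem 4(a) applies.

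### 5.2 From likelihood back to coherence

The objective of the unrelaxed coherence problem in [PKNK23] is
$$\mathcal S(\Gamma):=\sum_{k\text{ active}}\mathbb P[Y\in F_k\mid X\in E_k].$$
The following elementary bounds relate it to the likelihood. The first of them is the usual comparison of the Kullback–Leibler and $\chi^2$ divergences.

**Proposition 7.** For every affiliation matrix $\Gamma$,
$$e^{I(\Gamma)}\le\|\widetilde\Lambda\|_F^2\le\min\big\{\mathcal S(\Gamma),\ \mathcal C_r(\Lambda),\ 1+(r-1)\theta_r\big\}.$$

*Proof.* We have
$$\|\widetilde\Lambda\|_F^2=\sum_{i,k}\frac{\lambda_{ik}^2\pi_k}{q_i}=\mathbb E\frac{\lambda_{YZ}}{q_Y},\qquad I(\Gamma)=\mathbb E\log\frac{\lambda_{YZ}}{q_Y}.$$
Jensen's inequality gives the first bound. For each $i$, the weights $\lambda_{ik}\pi_k/q_i$ sum to one. Hence $\|\widetilde\Lambda\|_F^2\le\sum_i\max_{k\text{ active}}\lambda_{ik}=\mathcal S(\Gamma)$. The other two bounds follow from (4) and $\operatorname{rank}\widetilde\Lambda\le r$. ∎

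**Corollary 8 (Coherence of the most likely model).** Let $\Gamma$ solve Problem 2, and let $\Delta$ be as in Theorem 4. Then
$$\min\{\mathcal S(\Gamma),\mathcal C_r(\Lambda)\}\ \ge\ \|\widetilde\Lambda\|_F^2\ \ge\ \max\big\{e^{K_r\mathfrak B_s\theta_s},\ re^{-\Delta}\big\}. \tag{10}$$
Moreover,
$$\sum_k\pi_k\log(r\pi_k)\le\Delta,\qquad \mathbb P[Y\notin F_Z]\le\Delta+\sqrt{\Delta/2}.$$
For the output of Algorithm 1, (10) holds in expectation.

*Proof.* Inequality (10) combines (8) with Proposition 7. Its version in expectation follows from Theorem 4 and Jensen's inequality.

Since $I(\Gamma)$ is at most the entropy of $Z$, we have $\sum_k\pi_k\log(r\pi_k)\le\log r-I(\Gamma)\le\Delta$. Let $\varepsilon_k=\mathbb P[Y\notin F_k\mid Z=k]$ for active $k$, and $\varepsilon_k=1$ otherwise. By (10), $\frac1r\sum_k\varepsilon_k\le1-e^{-\Delta}\le\Delta$. By Pinsker's inequality, replacing the weights $1/r$ by $\pi_k$ changes this average by at most $\sqrt{\Delta/2}$. ∎

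For flat leverage scores, that is $\mathfrak B_s=1$, Corollary 8 describes two regimes. At fixed $\theta_s=\theta$, the most likely model satisfies $\|\widetilde\Lambda\|_F^2\ge r^{\theta-o(1)}$. If $(1-\theta_s)\log r\to0$ and $s/r\to\infty$, its degree of coherence is $(1-o(1))r$, and its class masses approach the uniform distribution in total variation. Proposition 12 below shows the limits of both statements.

## 6 Extremal examples

The first two examples are discretizations of systems on the unit sphere of $\mathbb R^d$, equipped with the uniform probability measure. We call a pair $(X,Y)$ of uniformly distributed points *spherical with parameter $\sigma\in(0,1)$* if it has a continuous symmetric joint density whose integral operator $T$ has the following two properties:

- $T$ multiplies linear functions by $\sigma$;
- $T$ has norm less than $\sigma$ on the orthogonal complement of the affine functions.

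**Lemma 9.** Given a spherical pair, record only the cells of $X$ and $Y$ in a finite partition of the sphere into sets of positive measure. As the largest cell diameter tends to zero, the resulting systems satisfy $\theta_{d+1}\to\sigma^2$ and $\mathfrak B_{d+1}\to1$.

The proof is given in Appendix A. By the data processing inequality, a bound on $I(Z;Y)$ for all $r$-valued functions $Z$ of the continuous variable $X$ also bounds $I_r$ for every discretization.

**Example 10 (Weak coupling; upper bound in Theorem 5(a)).** Let $d=r-1\ge2$, and let $(X,Y)$ have density $1+\varepsilon\langle x,y\rangle$ with $0<\varepsilon<1$. This pair is spherical with $\sigma=\varepsilon/d$.

Let $Z$ be an $r$-valued function of $X$, and put $z_k=\mathbb E[X\mid Z=k]$. Given $Z=k$, the density of $Y$ is $1+\varepsilon\langle z_k,y\rangle$. For $|t|\le\varepsilon$ we have $(1+t)\log(1+t)\le t+t^2/(2(1-\varepsilon))$. Hence
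$$I(Z;Y)\le\frac{\sigma^2}{2(1-\varepsilon)}\;d\sum_k\pi_k\|z_k\|^2.$$
Choose unit vectors $u_k$ with $z_k=\|z_k\|u_k$, and let $G\sim\mathcal N_d$. Jensen's inequality and $\mathbb E\|G\|^2=d$ give
$$d\sum_k\pi_k\|z_k\|^2\le d\,\mathbb E\big(\max_k\langle X,u_k\rangle\big)_+^2=\mathbb E\big(\max_k\langle G,u_k\rangle\big)_+^2.$$
By Proposition 13 in Appendix B, the right side is at most $M^2+o(1)$, uniformly in the $u_k$. For each fixed $r$, apply Lemma 9 and then let $\varepsilon\to0$. This proves $c_r\le\frac12M^2+o(1)$.

**Example 11 (Gaussian noise; upper bound in Theorem 5(b)).** Let $r$ be large, $d=r-2$ and $\rho=\sqrt\theta/(1-2/d)$. Let $G,G'\sim\mathcal N_d$ be jointly Gaussian with cross-covariance $\rho\,\mathrm{Id}$. Put $X=G/\|G\|$ and $Y=G'/\|G'\|$.

*Spectrum.* The joint density is a continuous function of $\langle x,y\rangle$, so all linear functions are eigenfunctions with a common eigenvalue $\sigma$. For a function $f$ on the sphere, let $\bar f(x)=f(x/\|x\|)$. By (1),
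$$\langle f,Tf\rangle=\sum_l\rho^l\|\bar f_l\|^2.$$
If $f$ is orthogonal to the affine functions, then $\bar f_0=\bar f_1=0$, so $0\le\langle f,Tf\rangle\le\rho^2\|f\|^2$. For $f=\sqrt d\,x_1$, we have
$$\|\bar f_1\|^2=\frac{(\mathbb E\|G\|)^2}d\ge1-\frac1d,$$
because $\operatorname{Var}\|G\|\le1$. Thus $\rho(1-1/d)\le\sigma\le\rho$. For large $r$, the pair is spherical and $\sigma^2>\theta$.

*Likelihood.* Put $U\mathbf 1_A(y)=\mathbb P[G\in A\mid G'=y]$. Borell's theorem states that, for increasing convex $J$, half-spaces maximize $\int J(U\mathbf 1_A)\,d\mathcal N_d$ among sets $A$ of given Gaussian measure [Bor85]; see [KOW15, Theorem 3.2]. Adding a linear function to $J$ does not affect this comparison. It therefore holds for Lipschitz convex $J$ on $[0,1]$, and by uniform approximation for $J(t)=t\log t$.

Let $Z$ be an $r$-valued function of $X$, and let $A_k=\{x_1>t_k\}$ have measure $\pi_k$. Borell's theorem, followed by convexity of $\mathrm{D_{KL}}$ and the formula for the divergence of two normal laws, gives
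$$
\begin{aligned}
I(Z;Y)\le I(Z;G')&\le\sum_k\pi_k\,\mathrm{D_{KL}}\big(\mathrm{Law}(G'\mid G\in A_k)\,\big\|\,\mathcal N_d\big)\\
&\le\frac{\rho^2}2\sum_k\mathbb E\big[G_1^2\mathbf 1_{A_k}(G)\big]+\frac12\log\frac1{1-\rho^2}.
\end{aligned}
$$
Choose $t$ with $1-\Phi(t)=1/r$. The last sum is at most
$$t^2+r\,\mathbb E(G_1^2-t^2)_+\le t^2+4,$$
where we used $t\varphi(t)\le(1+t^2)(1-\Phi(t))$. Since $t^2/2=\log r-\frac12\log\log r+O(1)$ and $\rho^2=\theta+O(1/r)$,
$$I(Z;Y)\le\theta\big(\log r-\tfrac12\log\log r\big)+O(1). \tag{11}$$

*Balancedness.* By Lemma 9, some discretization has $\theta_{r-1}\ge\theta$ and $\mathfrak B_{r-1}\ge1-1/r$. Multiply its masses by $b'=b/(1-1/r)$, and add an input state of mass $1-b'$ that is sent to its own new output state.

This adds a singular value equal to one, so the new system has $\theta_r\ge\theta$. The new singular function has square $(1-b')/b'$ on the old states and $b'/(1-b')$ on the new one. The old singular functions are divided by $\sqrt{b'}$. Consequently, on the old states,
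$$w_r\le\frac{(r-2)/b+1/b'}{r-1}\le\frac1b.$$
On the new state, $w_r=O(1/r)$. Hence $\mathfrak B_r\ge b$ for large $r$.

Finally, conditioning on whether $X$ is the new state shows that $I_r$ is at most $\log2$ plus $b'$ times the right side of (11). This proves the upper bound.

The last example has two independent components. The first carries all leading singular values, while the second offers slightly more likelihood.

**Proposition 12 (Erasures and lists).** Let $\theta\in(0,1)$, and let $L$ be an integer with $1/\theta\le L<r^{1-\theta}$. Let $X=(X_1,X_2)$ be uniform on $[s]\times[r]$. Generate the two components of $Y=(Y_1,Y_2)$ independently as follows:

- $Y_1$ equals $X_1$ with probability $\theta$, and is an erasure symbol otherwise;
- $Y_2$ is a uniformly chosen $L$-element subset of $[r]$ containing $X_2$.

Then the following hold.

(a) We have $\theta_s=\theta$ and $\mathfrak B_s=1$, and $e_2,\dots,e_s$ depend only on $X_1$. Every partition into $r$ nonempty sets that depends only on $X_1$ has $\mathcal C_r(\Lambda)=\mathcal C_r(P)$.

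(b) Up to relabeling, the unique solution of Problem 2 is $Z=X_2$. It satisfies
$$e^{I_r}=\|\widetilde\Lambda\|_F^2=\mathcal S(\Gamma)=\frac rL,\qquad \mathcal C_r(\Lambda)\le\frac r{\sqrt L}.$$

*Proof.* (a) The matrix $\widetilde P$ is a Kronecker product. The nontrivial squared singular values of the first factor all equal $\theta$. By symmetry, those of the second factor also coincide. Its squared Frobenius norm is $r/L$, so their common value is
$$\frac{r/L-1}{r-1}<\frac1L\le\theta.$$
Thus $e_2,\dots,e_s$ are an orthonormal basis of the centered functions of $X_1$, which gives $w_s\equiv1$. Every centered function $f$ of $X_1$ satisfies $\mathbb E[\mathbb E[f\mid Y]^2]=\theta\,\mathbb Ef^2$. A partition depending only on $X_1$ therefore has singular values $1,\sqrt\theta,\dots,\sqrt\theta$.

(b) Fix a nonempty set $E\subseteq[s]\times[r]$. In this paragraph, all laws and expectations are conditional on $X\in E$. Write $D(\cdot)$ for the divergence of the law of a variable from its unconditional law, and $D(Y_2\mid X_1)$ for the averaged conditional divergence. Separating the erased outputs, and then using the chain rule and convexity, gives
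$$D(Y)=\theta D(X_1,Y_2)+(1-\theta)D(Y_2)\le\theta D(X_1)+D(Y_2\mid X_1). \tag{12}$$
Let $R=\{x_2:(X_1,x_2)\in E\}$ and $u=|R|$. Then
$$D(X_1)=\mathbb E\log\frac u{r\,p(E)}.$$
Given $X_1$, the density of $Y_2$ with respect to its unconditional law is $r|Y_2\cap R|/(Lu)$. The conditional mean of $|Y_2\cap R|$ is $1+(u-1)\zeta$, where $\zeta=(L-1)/(r-1)$. Jensen's inequality and (12) yield
$$D(Y)\le\log\frac rL-\theta\log\big(r\,p(E)\big)+\mathbb E\log f(u),\qquad f(u):=(1-\zeta)u^{\theta-1}+\zeta u^\theta.$$
The function $f$ is convex in $\log u$, with $f(1)=1$ and $f(r)=Lr^{\theta-1}<1$. Hence $f(u)<1$ for $1<u\le r$.

Averaging over the sets $E_k$ of a partition, we obtain
$$I(\Gamma)\le\log\frac rL-\theta\sum_k\pi_k\log(r\pi_k)\le\log\frac rL.$$
Equality requires $\pi_k=1/r$, $u\equiv1$, and equality in (12) for each $E_k$. By strict convexity, the last condition means that the law of $Y_2$ given $X_1$ and $X\in E_k$ does not depend on $X_1$. When $u=1$, this law determines $X_2$, because $L<r$. Thus each $E_k$ has the form $[s]\times\{x_2\}$.

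For this partition, $\lambda_{ik}/q_i$ equals $r/L$ whenever it is nonzero. This gives the stated equalities. Finally, $\mathcal C_r(\Lambda)\le\sqrt r\,\|\widetilde\Lambda\|_F$. ∎

Two choices of parameters are of interest.

- Fix $\theta$, and take $s=r$ and $L=\lceil r^{1-\theta}\rceil-1$. The most likely model has $\|\widetilde\Lambda\|_F^2=\mathcal S(\Gamma)=(1+o(1))r^\theta$, so the exponent in (10) is optimal for both quantities. Moreover, $\mathcal C_r(\Lambda)/\mathcal C_r(P)\to0$, although another partition attains the ratio one.
- Take $r\ge8$, $\theta=1-1/\log r$ and $L=2$. Then $\mathcal C_r(\Lambda)\le r/\sqrt2$ for every $s\ge r$. Hence the condition $(1-\theta_s)\log r\to0$ following Corollary 8 cannot be weakened to boundedness.

## 7 Conclusion and Outlook

A system with mean coherence $\theta$ and balancedness $\mathfrak B$ always admits a partition into at most $r$ classes with likelihood gain $\mathfrak B\theta\,(\frac12M_r^2-o(1))$. The factor $\frac12M_r^2$ is optimal up to $o(1)$, and one Gaussian initialization achieves the bound in expectation. The most likely model inherits some coherence, but it can lose almost all of it even at the global optimum.

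Several questions remain open. We have not determined $c_r$ for small $r$, where the explicit bound $M_r^2/7$ is not optimized. At fixed $\theta$, our upper and lower bounds agree only up to $O(1)$. For the sum of singular values $\mathcal C_r(\Lambda)$ and flat leverage scores, our results place the worst-case exponent between $\theta$ and $(1+\theta)/2$. Finally, the features (5) require singular vectors of the full matrix. Theorem 4 allows arbitrary feature maps, so it may also be useful for features learned directly from data.

## Appendix A: Proof of Lemma 9

Let $k$ be the joint density. Let $k'$ be obtained by averaging $k$ over products of cells, and let $T'$ be its integral operator. The normalized transition matrix of the finite system represents $T'$ on the cellwise constant functions, and $T'$ vanishes on their orthogonal complement.

As the cell diameters tend to zero, $k'\to k$ uniformly. Hence the self-adjoint operators $T'$ converge to $T$ in norm. By the spectral gaps of $T$, the singular values $\sigma_2,\dots,\sigma_{d+1}$ are eventually eigenvalues of $T'$, and they converge to $\sigma$. The corresponding spectral projection $Q'$ converges in norm to the projection $Q$ onto the linear functions.

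Since $\sigma_le_l(x)=\langle k'(x,\cdot),e_l\rangle$, we obtain, uniformly in $x$,
$$\sum_{l=2}^{d+1}\sigma_l^2e_l(x)^2=\|Q'k'(x,\cdot)\|^2\longrightarrow\|Qk(x,\cdot)\|^2=d\sigma^2.$$
Thus $w_{d+1}\to1$ uniformly, which proves the lemma. ∎

## Appendix B: Maxima of correlated Gaussian variables

The bound below is not claimed as new. Its second assertion also follows from the comparison theorem of [Mul26], and exponential tilting is used for related correlation inequalities in [NT25, Mul26]. We include a short proof by reduction to one dimension, in the spirit of [SW99].

**Proposition 13.** Let $G\sim\mathcal N_d$, and let $u_1,\dots,u_r$ be unit vectors. For $t\ge2$,
$$\mathbb P\big[\max_k\langle G,u_k\rangle\le t\big]\ge\big(\Phi(t)-2\varphi(t)^2\big)^r. \tag{13}$$
Consequently, $\mathbb E(\max_k\langle G,u_k\rangle)_+^2\le M^2+o(1)$, uniformly in $d$ and in the vectors $u_k$.

*Proof.* For a convex set $K$ containing the origin in its interior, put
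$$S(K)=\inf_{z\in\mathbb R^d}\int_Ke^{\langle z,x\rangle}\,d\mathcal N_d(x),\qquad \omega=\inf_{\alpha\ge0}\int_{-\infty}^te^{\alpha y}\varphi(y)\,dy\le\Phi(t).$$
We claim that, for every unit vector $u$,
$$S\big(K\cap\{\langle u,x\rangle\le t\}\big)\ge\omega\,S(K). \tag{14}$$

Fix $z$, and let $f(y)$ be the Gaussian average of $\mathbf 1_K(x)e^{\langle z,x\rangle}$ over the hyperplane $\langle u,x\rangle=y$. Then $f$ is log-concave and positive near zero. Also, $\int fe^{\alpha y}\varphi\ge S(K)$ for all $\alpha\in\mathbb R$. We must show that $\int_{-\infty}^tf\varphi\ge\omega S(K)$.

If $f(t)=0$, then $f$ vanishes on $[t,\infty)$ and the claim is immediate. Otherwise, choose $\alpha\in\mathbb R$ such that $\ell(y)=f(t)e^{\alpha(y-t)}$ satisfies
$$\int_{-\infty}^t\ell\varphi=\int_{-\infty}^tf\varphi.$$
The concave function $\log(f/\ell)$ vanishes at $t$ and is nonnegative somewhere to its left. Thus $f\le\ell$ on $[t,\infty)$. On $(-\infty,t)$, the difference $f-\ell$ either vanishes almost everywhere or changes sign once, from negative to positive.

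If $\alpha\ge0$, then $e^{-\alpha y}$ is nonincreasing, and this sign pattern gives $\int(f-\ell)e^{-\alpha y}\varphi\le0$. Hence $S(K)\le\ell(0)$, and
$$\int_{-\infty}^tf\varphi=\ell(0)\int_{-\infty}^te^{\alpha y}\varphi\ge\omega S(K).$$
If $\alpha<0$, then
$$\int_{-\infty}^tf\varphi=\Phi(t-\alpha)\int\ell\varphi\ge\Phi(t)\int f\varphi\ge\omega S(K).$$
This proves (14).

Since $S(\mathbb R^d)=1$ and $\mathcal N_d(K)\ge S(K)$, induction shows that the left side of (13) is at least $\omega^r$. Next, $e^x\ge1+x+x_+^2/2$ and $\int_0^2y^2\varphi(y)\,dy\ge\frac14$. Therefore
$$\omega\ge\inf_{\alpha\ge0}\Big(\Phi(t)-\alpha\varphi(t)+\frac{\alpha^2}8\Big)=\Phi(t)-2\varphi(t)^2,$$
which proves (13).

For the last assertion, let $r$ be large and $t_0^2=\frac32\log r$. Integrating the tails and using (13) for $t\ge t_0$ gives
$$\mathbb E\big(\max_k\langle G,u_k\rangle\big)_+^2-\mathbb E(N_*)_+^2\le t_0^2\,\Phi(t_0)^r+\int_{t_0}^\infty4rt\,\varphi(t)^2\,dt.$$
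The first term tends to zero because $r(1-\Phi(t_0))=r^{1/4-o(1)}$. The second equals $r^{-1/2}/\pi$. Finally, $\mathbb EN_*^2=M^2+o(1)$ by (2). ∎

## References

[AGKN13] V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

[BNOP18] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031, 2018.

[Bor85] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70:1–13, 1985.

[CGTW05] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *J. Mach. Learn. Res.*, 6:165–188, 2005.

[DBOS26] D. Drach, T. Berg, O. Ordentlich, and O. Shayevitz. Maximal correlation under cardinality constraints. arXiv:2608.16397, 2026.

[DMK03] I. S. Dhillon, S. Mallela, and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *J. Mach. Learn. Res.*, 3:1265–1287, 2003.

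[FJ97] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

[FSM10] G. Froyland, N. Santitissadeekorn, and A. Monahan. Transport in time-dependent dynamical systems: finite-time coherent sets. *Chaos*, 20:043116, 2010.

[GH17] S. Gerber and I. Horenko. Toward a direct and scalable identification of reduced models for categorical processes. *Proc. Natl. Acad. Sci. USA*, 114:4863–4868, 2017.

[KN09] S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 55:129–165, 2009.

[KOW15] G. Kindler, R. O'Donnell, and D. Witmer. Continuous analogues of the Most Informative Function problem. arXiv:1506.03167, 2015.

[Lav26] Y. Lavi. Vector packing and sharp bounds for matrices of bounded rank. arXiv:2612.02539, 2026.

[LLR83] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

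[LOT11] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. arXiv:1111.1055, 2011.

[LRTV11] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. arXiv:1111.0965, 2011.

[Mul26] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the Weak Simplex Conjecture. arXiv:2607.14087, 2026.

[NT25] S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

[Pic68] J. Pickands III. Moment convergence of sample extremes. *Ann. Math. Statist.*, 39:881–889, 1968.

[PKNK23] R. M. Polzin, I. Klebanov, N. Nüsken, and P. Koltai. Coherent set identification via direct low rank maximum likelihood estimation. arXiv:2308.07663, 2023.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

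[PT17] A. Painsky and N. Tishby. Gaussian lower bound for the information bottleneck limit. arXiv:1711.02421, 2017.

[SW99] S. J. Szarek and E. Werner. A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.*, 68:193–211, 1999.

[TPB99] N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference*, pages 368–377, 1999.
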